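# Kernel estimation for time series: Sharp Berry–Esseen and entropy bounds under short and long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel estimates for causal stationary processes with a bounded one-step conditional density, on windows where the marginal density is bounded away from zero. Wu, Huang and Huang proved asymptotic normality when the bandwidth satisfies $b\to0$, $nb\to\infty$ and $b\Theta(n)/n\to0$, where $\Theta(n)$ is a cumulative predictive dependence measure. Given bounded conditional third moments and a nondegenerate variance, we show that the Kolmogorov error is $O\{(nb)^{-1/2}+(b+b\Theta(n)/n)^{1/2}\}$. For density estimates with a nonnegative kernel, this is the exact worst-case order over natural short- and long-memory classes. We also bound the relative entropy of the whole unordered sample in a window with respect to its iid counterpart. When $\Theta$ is regularly varying with index greater than one, the bandwidth conditions above make this entropy vanish. Neither mixing nor linearity is assumed.

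*Keywords:* Kernel estimation; Nonlinear time series; Long memory; Berry–Esseen theorem; Relative entropy; Predictive dependence; Poisson embedding

## 1. Introduction

Nonlinear and long-memory models are now standard in time series analysis, and kernel smoothing is the usual way to estimate their marginal densities and regression functions. A recurring finding is that a kernel estimate has the same normal limit for dependent data as for independent data. Hart [9] calls this *whitening by windowing*. It is most often derived from mixing conditions; see [16,3,6].

Wu, Huang and Huang [18] established it without mixing, for processes

$$X_t=J(\mathcal F_t),\qquad \mathcal F_t=(\ldots,\varepsilon_{t-1},\varepsilon_t), \tag{1}$$

where the $\varepsilon_t$ are iid and $J$ is measurable. Dependence enters their central limit theorem [18, Theorem 3] through a bound on the conditional density and through the bandwidth conditions

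$$b\to0,\qquad nb\to\infty,\qquad b\,\Theta(n)/n\to0. \tag{2}$$

Here $\Theta(n)$ is built from the predictive dependence measures of Wu [17], and it may grow faster than $n$. The theorem gives no rate, and it concerns a single linear statistic. We strengthen it in both respects, using the same dependence measure.

Sections 2 and 3 treat density and regression estimation. Section 4 gives examples and lower bounds, Section 5 discusses related work, and Section 6 contains the proofs. Assuming a bounded conditional density and a marginal density bounded below on the window, we obtain the following.

(i) Under moment and nondegeneracy conditions, the central limit theorem holds with a Berry–Esseen bound that tends to zero under (2). For density estimates with a nonnegative kernel, the bound has the exact worst-case order over the classes of Section 4.2.

(ii) Under similar conditions, the Nadaraya–Watson estimate of a Lipschitz function has a Berry–Esseen bound for which the last part of (2) can be weakened to $b^3\Theta(n)/n\to0$.

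(iii) The unordered observations in the window are close to an iid sample in relative entropy. This needs only (2) under regularly varying long memory, and at most an extra factor $\log n$ in general.

We write $\|\cdot\|$ for the $\mathcal L^2$ norm, $|B|$ for Lebesgue measure, $\Phi$ for the standard normal distribution function, and

$$\Delta(W)=\sup_z|\mathbb P(W\le z)-\Phi(z)|.$$

The relative entropy and total variation distance between the laws of $U$ and $V$ are $D(U\,\|\,V)$ and $d_{TV}(U,V)$. Positive constants $C,c$ may change from one occurrence to the next. They never depend on $n$ or $b$.

## 2. Kernel density estimation

Let $f_k(\cdot|\mathcal F_0)$ be the conditional density of $X_k$ given $\mathcal F_0$.

**Condition 1.** *The density $f_1$ exists and $\sup_x f_1(x|\mathcal F_0)\le c_0$ almost surely.*

The marginal density is then $f(x)=\mathbb Ef_1(x|\mathcal F_0)\le c_0$. It is estimated by

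$$f_n(x_0)=\frac1{nb}\sum_{t=1}^nK\Big(\frac{x_0-X_t}{b}\Big).$$

**Condition 2.** *The kernel $K$ is bounded and measurable, vanishes outside $[-1,1]$, and has integral one.*

### 2.1. Dependence measures

Obtain $\mathcal F_k^*$ from $\mathcal F_k$ by replacing $\varepsilon_0$ with an independent copy. As in [18], where these quantities are called $\theta_2$ and $\Theta_2$, put

$$\theta(k)=\sup_x\|f_{k+1}(x|\mathcal F_0)-f_{k+1}(x|\mathcal F_0^*)\|,\qquad \Theta(n)=\sum_{j\in\mathbb Z}\Big(\sum_{i=1-j}^{n-j}\theta(i)\Big)^2,$$

with $\theta(k)=0$ for $k<0$. We assume $\sum_k\theta(k)^2<\infty$, since otherwise $\Theta\equiv\infty$. Our bounds involve

$$\Lambda_n=1+\frac{\Theta(n)}n,\qquad \Gamma_n=\sum_{k=1}^n\frac{\Lambda_k}{k}.$$

We have $\Theta(n)=\sum_{|k|<n}(n-|k|)r_k$, where $r_k=\sum_i\theta(i)\theta(i+k)$ is nonnegative and tends to zero. So $\Lambda_n$ is nondecreasing and $\Lambda_n=o(n)$. Since $\Theta^{1/2}$ is subadditive, $\Lambda_n\le4\Lambda_k$ for $n/2\le k\le n$. Hence

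$$\max\{\Lambda_n/8,\ \tfrac12\log(en)\}\le\Gamma_n\le\Lambda_n\log(en). \tag{3}$$

Our upper bounds use $\theta$ only through these facts and the following case of [18, Lemma 3(i)]:

$$\sup_x\Big\|\sum_{t=1}^m\{f_1(x|\mathcal F_{t-1})-f(x)\}\Big\|^2\le C\,\Theta(m). \tag{4}$$

### 2.2. Normal approximation

**Theorem 1.** *Assume Conditions 1 and 2, $nb\ge1$, and $f\ge f_*>0$ on $[x_0-b,x_0+b]$. Let*

$$W_n=\sqrt{nb/v_n}\,\{f_n(x_0)-\mathbb Ef_n(x_0)\},\qquad v_n=\int K^2(u)f(x_0-bu)\,du.$$

*Then, with $C$ depending only on $c_0$, $f_*$ and $K$,*

$$\Delta(W_n)\le C\{(nb)^{-1/2}+(b\Lambda_n)^{1/2}\}. \tag{5}$$

The right side tends to zero exactly when (2) holds. Its first term is the usual iid rate. Theorem 5 shows that neither term can be improved.

### 2.3. Entropy bounds

For a Borel set $B$, let

$$N_n^B=\sum_{t=1}^n\mathbf 1_B(X_t)\,\delta_{X_t}$$

be the unordered sample in $B$. Let $\tilde N_n^B$ be the same object for $n$ iid observations with density $f$.

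**Theorem 2.** *Assume Condition 1. Let $f\ge f_*>0$ on $B$, $|B|\ge1/n$ and $\mathbb P(X_0\notin B)>0$. Then, with $C$ depending only on $c_0$ and $f_*$,*

$$D(N_n^B\,\|\,\tilde N_n^B)\le\frac{C\,|B|\,\Gamma_n}{\mathbb P(X_0\notin B)}. \tag{6}$$

**Corollary 1.** *Under the conditions of Theorem 2, the following hold with $C$ depending also on a lower bound for $\mathbb P(X_0\notin B)$.*

(i) *$d_{TV}(N_n^B,\tilde N_n^B)\le C(|B|\Gamma_n)^{1/2}$.*

(ii) *Suppose a statistic $H$ satisfies $\mathbb P\{H(\tilde N_n^B)>a_n(u)\}\le e^{-u}$ for all $u\ge\log n$. Then $\mathbb P\{H(N_n^B)>a_n(M\Gamma_n)\}\le C/M$ for all $M\ge1$.*

**Proof.** Part (i) is Pinsker's inequality. For (ii), use $P(A)\log\{1/Q(A)\}\le D(P\|Q)+\log2$ and $\Gamma_n\ge\max(1,\log n)$. □

Suppose that $\Theta$ is regularly varying with index greater than one. Karamata's theorem gives $\Gamma_n\asymp\Theta(n)/n$. Under (2), the observations within distance $b$ of $x_0$ can therefore be coupled to *coincide* with those of an iid sample, with probability tending to one, although their number diverges. Every iid limit law for a symmetric statistic of that window then carries over, including those for nonlinear statistics and for bandwidths selected from the data in the window. If $\sum\theta(k)<\infty$, the same holds when $b\log n\to0$.

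Part (ii) transfers uniform error bounds over a fixed interval. Under short memory $\Gamma_n\asymp\log n$, which is the factor already present in iid uniform rates. The conclusion holds in probability, so it does not replace the almost sure bounds of [18]. It does apply to arbitrary statistics of $N_n^B$, with no condition on derivatives of $f_1$.

## 3. Kernel regression estimation

Let $Y_t=G(X_t,\eta_t)$, and put $\mathcal A_t=\sigma(\varepsilon_s,\eta_{s-1}:s\le t)$. We use the following explicit form of the independence assumption in [18].

**Condition 3.** *The $\eta_t$ are identically distributed, and each of $\varepsilon_{t+1}$ and $\eta_t$ is independent of $\mathcal A_t$.*

This covers iid errors independent of the design. It also covers the autoregression $Y_t=X_{t+1}=G(X_t,\varepsilon_{t+1})$. Let $g(x)=\mathbb EG(x,\eta_0)$, $V_p(x)=\mathbb E|G(x,\eta_0)|^p$, and

$$T_n(x_0)=\frac1{nb}\sum_{t=1}^nY_tK\Big(\frac{x_0-X_t}b\Big).$$

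**Theorem 3.** *Assume Conditions 1–3, $nb\ge1$ and $2<p\le3$. Suppose that $f\ge f_*>0$ and $V_p\le V_*$ on $[x_0-b,x_0+b]$, and that*

$$v_n:=\int K^2(u)V_2(x_0-bu)f(x_0-bu)\,du\ge v_*>0.$$

*Then, with $C$ depending only on $c_0,f_*,V_*,v_*,p$ and $K$,*

$$\Delta\Big(\sqrt{nb/v_n}\,\{T_n(x_0)-\mathbb ET_n(x_0)\}\Big)\le C\{(nb)^{1-p/2}+(b\Lambda_n)^{1/2}\}. \tag{7}$$

Theorem 1 is the case $G\equiv1$, $p=3$. If $f$ and $V_2$ are continuous and positive at $x_0$, then $v_n\to V_2(x_0)f(x_0)\int K^2$ as $b\to0$. Thus (7) gives the conclusion of [18, Theorem 3], with a rate, under the same conditions (2).

The Nadaraya–Watson estimate $g_n=T_n(x_0)/f_n(x_0)$, set to zero if $f_n(x_0)=0$, tolerates more dependence. Put $\bar f_n=\mathbb Ef_n(x_0)$, $\bar g_n=\mathbb ET_n(x_0)/\bar f_n$, and

$$w(a)=\int K^2(u)\,\mathbb E\{G(x_0-bu,\eta_0)-a\}^2f(x_0-bu)\,du.$$

Let $\omega_b$ be the oscillation of $g$ on $[x_0-b,x_0+b]$.

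**Theorem 4.** *In Theorem 3, replace $v_n\ge v_*$ by $\min\{\bar f_n,w(\bar g_n)\}\ge v_*$. Then*

$$\Delta\Big(\frac{\sqrt{nb}\,\bar f_n\,(g_n-\bar g_n)}{\sqrt{w(\bar g_n)}}\Big)\le C\Big\{(nb)^{1-p/2}+b^{1/2}+\omega_b(b\Lambda_n)^{1/2}+\Big(\frac{\Lambda_n}n\Big)^{1/3}\Big\}. \tag{8}$$

For Lipschitz $g$, the bound vanishes when $b\to0$, $nb\to\infty$ and $b^3\Theta(n)=o(n)$. Corollary 3 of [18] requires $b\Theta(n)=o(n)$. We do not claim that the rate (8) is optimal.

## 4. Applications

### 4.1. Linear and nonlinear processes

Let $X_t=m(\mathcal F_{t-1})+\varepsilon_t$, where $\varepsilon_0$ has mean zero, finite variance and a bounded Lipschitz density. Condition 1 holds, and Jensen's inequality gives

$$\theta(k)\le C\|m(\mathcal F_k)-m(\mathcal F_k^*)\|.$$

If $m(\mathcal F_{t-1})=R(X_{t-1})$ for a strict contraction $R$, then $\theta(k)$ decays geometrically and $\Lambda_n=O(1)$.

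Next let $m(\mathcal F_{t-1})=R(\sum_{i\ge1}a_i\varepsilon_{t-i})$ with $R$ Lipschitz, which includes linear processes. Then $\theta(k)=O(|a_{k+1}|)$. If $a_i=O(i^{-\beta})$ with $1/2<\beta<1$, both $\Lambda_n$ and $\Gamma_n$ are $O(n^{2-2\beta})$. For $b\asymp n^{-1/5}$ and $|B|=2b$, the bounds (5)–(7) vanish when $\beta>9/10$. For Lipschitz $g$, the bound (8) vanishes when $\beta>7/10$.

### 4.2. Least favourable processes

Consider processes (1) that have the uniform marginal law on $[-1,1]$ and satisfy Condition 1 with $c_0=1$. For $1/2<\beta<1$, let $\mathcal C_\beta$ consist of those with $\theta(k)\le(k+1)^{-\beta}$ for all $k\ge0$. Let $\mathcal C_1$ consist of those with $\sum_k\theta(k)\le1$.

**Theorem 5.** *Let $K$ satisfy Condition 2 and $\int K^3\ne0$. Let $x_0=0$, $B=[-b,b]$ and $C_0/n\le b\le1/2$, where $C_0=C_0(K)$ is sufficiently large. The following hold with implied constants depending only on $K$ and $\beta$.*

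(i) *For $1/2<\beta\le1$,*

$$\sup_{\mathcal C_\beta}\Delta(W_n)\asymp\min\{1,\ (nb)^{-1/2}+b^{1/2}n^{1-\beta}\}.$$

*The lower bound holds even for the Kolmogorov distance to the set of all laws symmetric about zero.*

(ii) *For $1/2<\beta<1$,*

$$\sup_{\mathcal C_\beta}d_{TV}(N_n^B,\tilde N_n^B)\asymp\min\{1,\ b^{1/2}n^{1-\beta}\}.$$

*If also $bn^{2-2\beta}\le1$, then $\sup_{\mathcal C_\beta}D(N_n^B\|\tilde N_n^B)\asymp bn^{2-2\beta}$.*

(iii) *If $b\ge n^{-1/4}$, then $\sup_{\mathcal C_1}D(N_n^B\|\tilde N_n^B)\asymp b\log n$.*

By (i), standardizing with the exact variance would not improve the worst-case rate. By (iii), the logarithm that (6) carries under short memory is necessary. We do not know whether it is also necessary in Corollary 1(i).

## 5. A comparison with earlier results

The proof in [18], like that of Wu and Mielniczuk [19] for linear processes, splits the estimate into a martingale and a predictable remainder. The Heyde–Brown inequality [10] with third moments bounds the error for the martingale by $(nb)^{-1/8}$ at best. Removing the remainder by Chebyshev's inequality then costs $(b\Lambda_n)^{1/3}$. Both exponents become $1/2$ in (7) with $p=3$. For general martingales a logarithmic loss is unavoidable, even with bounded increments and constant conditional variances [2].

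El Machkouri [5] gave a Berry–Esseen bound for kernel density estimates of random fields, and Jirak [11] obtained optimal rates for partial sums of stationary sequences. Both assume weighted summability of physical dependence measures, which excludes long memory, and neither needs Condition 1. Our optimality statement concerns the worst case, and stronger dependence assumptions can give faster rates. Liu and Wu [12] obtained limit laws for maximal deviations under additional structure. The reduced sensitivity of regression estimates to long memory in the design is a known effect; see [13].

Neumann [14] used a Poisson embedding to couple a $\beta$-mixing sample with an iid sample so that the two density estimates are close. The nearest result to Theorem 2 that we know is that of de Bernardini, Gallesco and Popov [1]. They bound the total variation distance between the unordered samples of a Markov chain and an iid sequence, uniformly in $n$ and on the whole space. They assume that the transition density relative to the invariant law is Hölder continuous and uniformly close to one. Theorem 2 does not contain their result, but it needs no Markov property, regeneration or smoothness, and it allows long memory. Han and Niles-Weed [8] study the analogous question for independent observations with different laws.

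Two ideas in our proofs are borrowed. Lemma 1 is an analytic form of the Poisson embedding, or soft local time construction, of [14] and Popov and Teixeira [15]. The recursive use of the Kolmogorov distance to control concentration, and the final removal of the smoothing, follow Bolthausen [2]. We combine these with geometrically shrinking blocks, so that the error of each block is absorbed by the Poisson noise standing in for the observations still to come.

## 6. Proofs

Put $\bar c=c_0/f_*\ge1$. In Section 6.1 we take $E=B$ and let $\mu$ be the law of $X_0$ restricted to $E$. In Section 6.2 we take $E=B\times\mathbb R$ and use the law of $(X_0,Y_0)$. In both cases $\mu(E)=q:=\mathbb P(X_0\in B)$. For $z\in E$ with first coordinate $x$, set

$$\varrho_t(z)=f_1(x|\mathcal F_{t-1})/f(x)\in[0,\bar c].$$

In each case we shall specify a filtration $\mathcal G_t\supset\sigma(\mathcal F_t)$ and $\mathcal G_t$-measurable random measures $\chi_t$ on $E$. Each $\chi_t$ is either zero or a unit point mass, and

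$$\mathbb E[\chi_t(dz)\mid\mathcal G_{t-1}]=\varrho_t(z)\,\mu(dz). \tag{9}$$

For a bounded function $\ell\ge0$ on $E$, let $\Pi_\ell$ be a Poisson process with intensity $\ell\,d\mu$. For a bounded function $F$ of finite counting measures, put

$$\mathsf P_\ell F(\omega)=\mathbb EF(\omega+\Pi_\ell)=e^{-\int\ell\,d\mu}\sum_{j\ge0}\frac1{j!}\int F\Big(\omega+\sum_{i\le j}\delta_{z_i}\Big)\prod_{i\le j}\ell(z_i)\,\mu(dz_i). \tag{10}$$

By superposition, $\mathsf P_\ell\mathsf P_{\ell'}=\mathsf P_{\ell+\ell'}$.

Given integers $k_0\ge r\ge4\bar c$, define

$$m_j=\min\{\lfloor k_j/(4\bar c)\rfloor,\ k_j-r\},\qquad k_{j+1}=k_j-m_j,$$

stopping at the index $\nu$ with $k_\nu=r$. Always $m_j\le k_j/4$, and $m_j\ge k_j/(8\bar c)$ except possibly for $j=\nu-1$. Put $t_j=k_0-k_j$, and let the $j$th block be $I_j=(t_j,t_{j+1}]$.

Let $\xi_t$ be iid standard exponential variables, independent of everything else. Set

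$$M_j=\sum_{t\in I_j}\chi_t,\qquad L_j=\sum_{t\in I_j}\xi_t\varrho_t,\qquad A_j=\Big\{\sum_{t\in I_j}\xi_t\le\frac{k_j}{2\bar c}\Big\}.$$

On $A_j$ we have $0\le L_j\le k_j/2$. Since $\mathbb Ee^{\xi_1/2}=2$, we also have $\mathbb P(A_j^c)\le2^{m_j}e^{-k_j/(4\bar c)}\le e^{-k_j/(16\bar c)}$. Thus

$$\mathbb P(A_j)\ge\tfrac15,\qquad\sum_{j<\nu}\mathbb P(A_j^c)\le Ce^{-r/(16\bar c)}. \tag{11}$$

Writing $L_j-m_j=\sum(\xi_t-1)\varrho_t+\sum(\varrho_t-1)$ and using (4),

$$\sup_z\|L_j(z)-m_j\|^2\le Cm_j\Lambda_{m_j}. \tag{12}$$

**Lemma 1.** *Let $\ell\ge k_j/2$ be a constant. Let $F\ge0$ be bounded, possibly depending on $\mathcal G_{t_j}$-measurable variables. Then*

$$\mathbb E[\mathbf 1_{A_j}\mathsf P_{\ell-L_j}F(M_j)\mid\mathcal G_{t_j}]\le\mathsf P_\ell F(0).$$

*If $F\le1$, the two sides differ by at most $\mathbb P(A_j^c)$.*

**Proof.** With sums taken over $t_j<s\le t$, put

$$a_t=\frac{k_j}{2\bar c}-\sum\xi_s,\qquad \ell_t=\ell-\sum\xi_s\varrho_s,\qquad\omega_t=\sum\chi_s.$$

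Then $\ell_t\ge\bar ca_t$. We show that $Q_t=\mathbf 1_{\{a_t\ge0\}}\mathsf P_{\ell_t}F(\omega_t)$ is a supermartingale for $\mathcal G_t'=\mathcal G_t\vee\sigma(\xi_s:t_j<s\le t)$.

Condition on $\mathcal G'_{t-1}$, and suppose that $a=a_{t-1}\ge0$. For $0\le y\le a$, let $F_y=\mathsf P_{\ell_{t-1}-y\varrho_t}F$ and $u(y)=F_y(\omega_{t-1})$. Termwise differentiation of (10) gives

$$u'(y)=-\int\{F_y(\omega_{t-1}+\delta_z)-F_y(\omega_{t-1})\}\varrho_t(z)\,\mu(dz).$$

By (9), the conditional mean of $F_y(\omega_{t-1}+\chi_t)$ is $u(y)-u'(y)$. Integrating over $\xi_t=y$,

$$\mathbb E(Q_t\mid\mathcal G'_{t-1})=\int_0^ae^{-y}\{u(y)-u'(y)\}\,dy=u(0)-e^{-a}u(a)\le Q_{t-1}.$$

This proves the inequality. For the last assertion, apply it to $1-F$ as well. □

### 6.1. Proof of Theorem 2

Take $\mathcal G_t=\sigma(\mathcal F_t)$ and $\chi_t=\mathbf 1_B(X_t)\delta_{X_t}$, and write $N_t=N_t^B$. We use the Donsker–Varadhan formula [4, Lemma 1.4.3]:

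$$D(U\|V)=\sup_\phi\{\mathbb E\phi(U)-\log\mathbb Ee^{\phi(V)}\}, \tag{13}$$

where $\phi$ ranges over bounded measurable functions. Fix such a $\phi$, and define

$$F_k=(\mathsf P_{k/2}\,e^\phi)^{1/2},\qquad H_k=\mathsf P_{k/2}F_k.$$

**Lemma 2.** *If $0<m\le k$ and $L$ is a function with $0\le L\le k/2$, then*

$$H_{k-m}\le\exp\Big\{\frac1m\int(L-m)^2d\mu\Big\}\,\mathsf P_{k/2-L}F_k.$$

**Proof.** Put $d=m/2$ and $w=L-d$. Then $(k-m)/2+w_-=(k/2-L)+w_+$. The process $\Pi_{w_-}$ is empty with probability $\exp(-\int w_-d\mu)$, so

$$H_{k-m}\le e^{\int w_-d\mu}\,\mathsf P_{k/2-L}\mathsf P_{w_+}F_{k-m}.$$

By (10), the density of the law of $\Pi_{w_+}$ with respect to that of $\Pi_d$ has second moment $\exp\{\int(w_+-d)^2d\mu/d\}$. Also $\mathsf P_dF_{k-m}^2=F_k^2$. The Cauchy–Schwarz inequality therefore gives

$$\mathsf P_{w_+}F_{k-m}\le\exp\Big\{\frac1{2d}\int(w_+-d)^2d\mu\Big\}F_k.$$

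Finally, $(w_+-d)^2+2dw_-\le(w-d)^2=(L-m)^2$. □

*The blocks.* Take $k_0=n$ and $r=\min\{n,\lceil16\bar c\log(en)\rceil\}$. If $r=n$ there are no blocks. Otherwise apply Lemma 2 on $A_j$, take logarithms, and average under $\mathbb P(\cdot|A_j)$. Since $A_j$ is independent of the data, conditional Jensen's inequality, Lemma 1, (11) and (12) yield

$$\mathbb E\log H_{k_{j+1}}(N_{t_{j+1}})\le\mathbb E\log H_{k_j}(N_{t_j})+Cq\Lambda_{m_j}-\log\mathbb P(A_j).$$

For $j<\nu-1$ we have $\Lambda_{m_j}\le8\bar c\sum_{k_{j+1}<k\le k_j}\Lambda_k/k$. Together with (3), this gives $\sum_j\Lambda_{m_j}\le C\Gamma_n$. By (11), $-\sum_j\log\mathbb P(A_j)\le C/n\le Cq$. Since $H_n(0)^2\le\mathbb Ee^{\phi(\Pi_n)}$, summation gives

$$2\,\mathbb E\log H_r(N_{n-r})\le\log\mathbb Ee^{\phi(\Pi_n)}+Cq\Gamma_n. \tag{14}$$

*The last $r$ observations.* Given $\mathcal G_{t-1}$, the relative entropy of $\chi_t$ with respect to $\Pi_{1/2}$ is at most

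$$q/2+\int\varrho_t\log(2\varrho_t)\,d\mu\le Cq.$$

Apply (13) conditionally for $t=n,n-1,\ldots,n-r+1$, and then use $H_r\ge e^{-rq/2}F_r$. This gives

$$\mathbb E\phi(N_n)\le\mathbb E\log(\mathsf P_{r/2}e^\phi)(N_{n-r})+Crq\le2\,\mathbb E\log H_r(N_{n-r})+Crq.$$

As $r\le C\Gamma_n$, we conclude from (13) and (14) that $D(N_n\|\Pi_n)\le Cq\Gamma_n$.

*From Poisson to iid.* Write $\pi_\lambda(j)=e^{-\lambda}\lambda^j/j!$. At a configuration of $M\le n$ points, the law of $\tilde N_n^B$ has density $\pi_{n(1-q)}(n-M)/\pi_n(n)$ with respect to that of $\Pi_n$. The sequence $\pi_j(j)$ is decreasing, so for $j\le n$,

$$\pi_\lambda(j)=\pi_j(j)e^{-\{j\log(j/\lambda)-j+\lambda\}}\ge\pi_n(n)e^{-(j-\lambda)^2/\lambda}.$$

It follows that

$$D(N_n\|\tilde N_n^B)\le D(N_n\|\Pi_n)+\frac{\operatorname{var}N_n(B)}{n(1-q)}.$$

Split $N_n(B)-nq$ into its martingale and predictable parts. By (4),

$$\operatorname{var}N_n(B)\le2nq+C|B|^2\Theta(n)\le Cn|B|\Lambda_n.$$

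Now (3) and $q\le c_0|B|$ give (6). □

### 6.2. A general Berry–Esseen bound

Let $B=[x_0-b,x_0+b]$ and $Z_t=(X_t,Y_t)$.

**Proposition 1.** *Assume Conditions 1 and 3, $f\ge f_*>0$ on $B$, and $2<p\le3$. Let $h$ vanish outside $B\times\mathbb R$, with $n\mathbb Eh^2(Z_0)=1$. Put $\bar h(x)=\mathbb Eh(x,G(x,\eta_0))$ and*

$$\tau=n\mathbb E|h(Z_0)|^p+b^{1/2}+(n\Lambda_n)^{1/2}\,\mathbb E|\bar h(X_0)|+(\Lambda_n/n)^{1/3}.$$

*Then $S=\sum_{t=1}^n\{h(Z_t)-\mathbb Eh(Z_0)\}$ satisfies $\Delta(S)\le C\tau$, where $C$ depends only on $c_0$, $f_*$ and $p$.*

**Proof.** We may assume that $\tau$ is smaller than a suitable constant.

*Step 1: a sequence satisfying (9).* In an autoregression $Y_{t-1}$ reveals $X_t$. We therefore replace each observation that follows a visit to $B$.

Take iid pairs $(U_t,\eta_t')$, independent of all the $\varepsilon_s$ and $\eta_s$, with independent components, $U_t$ uniform on $(0,1)$ and $\eta'_t$ distributed as $\eta_0$. Let $X_t'$ be the $U_t$-quantile of $f_1(\cdot|\mathcal F_{t-1})$, and let $Z_t'=(X_t',G(X_t',\eta_t'))$. Set $\hat Z_t=Z_t'$ if $X_{t-1}\in B$, and $\hat Z_t=Z_t$ otherwise. Let $\chi_t$ be the restriction of $\delta_{\hat Z_t}$ to $B\times\mathbb R$, and define

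$$\mathcal A_t'=\mathcal A_t\vee\sigma(U_s,\eta_s':s\le t),\qquad\mathcal G_t=\mathcal A_t'\vee\sigma(\mathbf 1_B(X_t)Y_t)\subset\mathcal A'_{t+1}.$$

Both $\chi_t$ and $h(Z_t)$ are $\mathcal G_t$-measurable. On $\{X_{t-1}\in B\}$, (9) holds by construction. On the complement, $\mathcal G_{t-1}$ and $\mathcal A'_{t-1}$ have the same trace, and (9) follows from Condition 3.

The differences $d_t=h(\hat Z_t)-h(Z_t)$ are $\mathcal A'_{t+1}$-measurable. They satisfy $\mathbb E(d_t|\mathcal A'_{t-1})=0$ and $\mathbb Ed_t^2\le4\bar cq/n$. They are thus orthogonal at lags two or more, and for any block

$$\Big\|\sum_{t\in I_j}d_t\Big\|^2\le Cb\,m_j/n. \tag{15}$$

*Step 2: interpolation.* Take $r=\lceil\tau^2n\rceil$ and $k_0=n+r$, so that the blocks cover $\{1,\ldots,n\}$. Since $\tau^3\ge1/n$, we have $r\ge1/\tau\ge4\bar c$, and (11) gives $\sum_j\mathbb P(A_j^c)\le C\tau$. The numbers $\sigma_j=(k_j/n)^{1/2}$, $j<\nu$, lie in $[\tau,\sqrt2]$ and decrease geometrically. In particular $\nu\le C\log(1/\tau)$.

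Let $V(\ell)=\int h\,d\Pi_\ell-\int h\ell\,d\mu$. Its characteristic function is $e^{\psi_\ell}$, where

$$\psi_\ell(u)=\int(e^{iuh}-1-iuh)\,\ell\,d\mu.$$

Since $1-\cos x\ge x^2/2-|x|^p$ and $n\int|h|^pd\mu\le\tau$,

$$\operatorname{Re}\psi_\ell(u)\le-\frac{u^2\inf\ell}{4n}\qquad\text{for }|u|\le\frac1{4\tau}. \tag{16}$$

Let $\zeta$ be $16\tau$ times a variable with density proportional to $(\sin x/x)^4$. Then $\|\zeta\|\le C\tau$, and its characteristic function $\hat\zeta$ vanishes for $|u|\ge1/(4\tau)$. With $\zeta$ and the Poisson processes independent of each other and of all else, put

$$S_j=\sum_{1\le t\le t_j}\{h(Z_t)-\mathbb Eh(Z_0)\},\qquad \Xi_j=S_j+V(k_j)+\zeta,\qquad\Delta^*=\max_{0\le j\le\nu}\Delta(\Xi_j).$$

We have $|\psi_n(u)+u^2/2|\le\tau|u|^p$. So $|e^{\psi_n(u)}-e^{-u^2/2}|\le\tau|u|^pe^{-u^2/4}$ in the range of (16), and Esseen's smoothing inequality [7, XVI.3] gives $\Delta(V(n))\le C\tau$. In law, $\Xi_0$ is $V(n)$ plus an independent variable of norm $O(\tau)$. Hence $\Delta(\Xi_0)\le C\tau$.

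*Step 3: one block.* Apply Lemma 1 with $\ell=k_j$, taking for $F(\omega)$ the distribution function of $\zeta$ evaluated at $z-S_j-\int h\,d\omega+k_j\int h\,d\mu$. We obtain

$$|\mathbb P(\Xi_j\le z)-\mathbb P(\Xi_{j+1}\le z)|\le2\mathbb P(A_j^c)+\mathbb E\{\mathbf 1_{A_j}|D_j(z-S_{j+1})|\}. \tag{17}$$

Here

$$R_j=\sum_{t\in I_j}d_t-\int h\,(L_j-m_j)\,d\mu$$

and, with $R_j$ and $L_j$ held fixed,

$$D_j(y)=\mathbb P\{R_j+V(k_j-L_j)+\zeta\le y\}-\mathbb P\{V(k_{j+1})+\zeta\le y\}.$$

Put

$$\lambda_j=\frac{|R_j|}{\sigma_j}+\frac1{\sigma_j^2}\int h^2|L_j-m_j|\,d\mu.$$

We claim that on $A_j$,

$$|D_j(y)|\le\frac{C(\lambda_j+\lambda_j^2)}{1+|y|/\sigma_j}. \tag{18}$$

To see this, drop the index $j$ and let

$$a(u)=iR+\int\frac{e^{iuh}-1-iuh}{u}\,(m-L)\,d\mu.$$

The fraction equals $ih\int_0^1(e^{iush}-1)\,ds$. Hence $|a(u)|\le\lambda\sigma(1+\sigma|u|)$ and $|a'(u)|\le\lambda\sigma^2$. By Fourier inversion, $D(y)=\frac i{2\pi}\int e^{-iuy}Q(u)\,du$, where

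$$Q(u)=\hat\zeta(u)\,a(u)\int_0^1\exp\big[(1-s)\psi_{k-m}(u)+s\{\psi_{k-L}(u)+iuR\}\big]\,ds.$$

Both $k-m$ and $k-L$ lie in $[k/2,k]$. By (16), the exponent has real part at most $-\sigma^2u^2/8$ on the support of $\hat\zeta$. Its derivative in $u$ is bounded by $|R|+\sigma^2|u|\le\sigma(\lambda+\sigma|u|)$. Also $|\hat\zeta'|\le C\tau\le C\sigma$. Therefore

$$\int|Q|\le C\lambda,\qquad\int|Q'|\le C\sigma(\lambda+\lambda^2).$$

The first estimate bounds $|D(y)|$. After integration by parts, the second bounds $|yD(y)|$. This proves (18).

Since $L_j$ depends only on the first coordinate, $\int h(L_j-m_j)\,d\mu=\int_B\bar h\,(L_j-m_j)f\,dx$. By (12), (15) and Minkowski's inequality,

$$\|R_j\|\le C\sigma_j\tau,\qquad \Big\|\int h^2|L_j-m_j|\,d\mu\Big\|\le C\sigma_j(\Lambda_n/n)^{1/2}.$$

Consequently

$$\|\lambda_j\|\le C(\tau+\tau^{3/2}/\sigma_j). \tag{19}$$

*Step 4: summation.* The variable $\Xi_{j+1}-S_{j+1}$ is independent of $S_{j+1}$, and it lies in $[-C\sigma_j,C\sigma_j]$ with probability at least $1/2$. So $S_{j+1}$ falls in any interval of length $\sigma_j$ with probability at most $C(\sigma_j+\Delta^*)$. Summing over such intervals,

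$$\mathbb E\big[(1+|z-S_{j+1}|/\sigma_j)^{-2}\big]\le C(\sigma_j+\Delta^*).$$

Combine this with (17)–(19) and the Cauchy–Schwarz inequality to get

$$\Delta^*\le C\tau+C\sum_{j<\nu}\Big\{\Big(\tau+\frac{\tau^{3/2}}{\sigma_j}\Big)\big(\sqrt{\sigma_j}+\sqrt{\Delta^*}\big)+\tau^2+\frac{\tau^3}{\sigma_j^2}\Big\}.$$

We have $\sum\sigma_j^{1/2}\le C$, $\nu\le C\tau^{-1/2}$, and $\sum\sigma_j^{-s}\le C\tau^{-s}$ for $s=1/2,1,2$. Thus $\Delta^*\le C\tau+C(\tau\Delta^*)^{1/2}$, and so $\Delta^*\le C\tau$.

*Step 5: removal of the smoothing.* We have $\Xi_\nu=S+T$, where $T=V(r)+\zeta$ is independent of $S$ and $\|T\|\le C\tau$. Let $H(x)=\mathbb P(S\le x)-\Phi(x)$ and $a=2\|T\|$. For every $y$,

$$|\mathbb EH(y-T)|\le\Delta(S+T)+\|T\|.$$

The event $\{|T|\le a\}$ has probability at least $3/4$, and on it $H(x+a-T)\ge H(x)-a$. If $\sup H=\Delta(S)$, it follows that $\sup_y\mathbb EH(y-T)\ge\Delta(S)/2-a$. The case $\inf H=-\Delta(S)$ is symmetric. Therefore

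$$\Delta(S)\le2\Delta(S+T)+6\|T\|\le C\tau.\qquad\square$$

### 6.3. Proofs of Theorems 1, 3 and 4

For Theorem 3, apply Proposition 1 to $h(x,y)=yK((x_0-x)/b)/\sqrt{nbv_n}$. The first term of $\tau$ is at most $C(nb)^{1-p/2}$. The second and third are at most $C(b\Lambda_n)^{1/2}$. We may assume $b\Lambda_n\le1$. Then $\Lambda_n\le n$, and

$$(\Lambda_n/n)^{1/3}\le(\Lambda_n/n)^{1/4}\le(b\Lambda_n)^{1/2}+(nb)^{-1/2}.$$

This proves Theorem 3, and with it Theorem 1.

For Theorem 4, let $\tau_0$ be the expression in braces in (8), which we may assume to be small. By (4),

$$\operatorname{var}f_n(x_0)\le C\{(nb)^{-1}+\Lambda_n/n\},$$

so $\mathbb P\{f_n(x_0)\le0\}\le C\tau_0$. Fix $|z|\le\tau_0^{-1/2}$, and put

$$a=\bar g_n+\frac{z\sqrt{w(\bar g_n)}}{\bar f_n\sqrt{nb}},\qquad h(x,y)=\frac{(y-a)K((x_0-x)/b)}{\sqrt{nb\,w(a)}}.$$

Minkowski's inequality gives $|\sqrt{w(a)}-\sqrt{w(\bar g_n)}|\le C|z|\tau_0\le C\tau_0^{1/2}$. When $f_n(x_0)>0$, the statistic in (8) is at most $z$ if and only if

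$$\sum_{t=1}^n\{h(Z_t)-\mathbb Eh(Z_0)\}\le z\sqrt{w(\bar g_n)/w(a)}=z\{1+O(|z|\tau_0)\}.$$

On $B$ we have $|g-\bar g_n|\le C\omega_b$. The third term of $\tau$ in Proposition 1 is therefore at most

$$C\{\omega_b(b\Lambda_n)^{1/2}+|z|(\Lambda_n/n)^{1/2}\}\le C\tau_0.$$

The other terms are also at most $C\tau_0$. So the required probability is

$$\Phi\big(z\{1+O(|z|\tau_0)\}\big)+O(\tau_0)=\Phi(z)+O(\tau_0),$$

uniformly in $|z|\le\tau_0^{-1/2}$. Monotonicity and $1-\Phi(\tau_0^{-1/2})\le\tau_0$ extend the estimate to all $z$. □

### 6.4. Proof of Theorem 5

On $\mathcal C_1$ we have $\Lambda_n\le2$. On $\mathcal C_\beta$ with $\beta<1$ we have $r_k\le C(1+|k|)^{1-2\beta}$, so $\Lambda_n+\Gamma_n\le Cn^{2-2\beta}$. All the upper bounds now follow from Theorems 1 and 2 and Corollary 1.

*Lower bounds in (i) and (ii).* Put $v=nb$ and

$$\gamma=\gamma_0\min(1,b^{1/2}n^{1-\beta}),\qquad \delta=\gamma/\sqrt v,$$

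where $\gamma_0$ is a small constant. Let $U_t$ be iid uniform on $[-1,1]$, and let $h(x)=K(-x/b)-b/2$. Then

$$\mathbb Eh(U_0)=0,\qquad s^2:=\frac{\mathbb Eh^2(U_0)}b\in[\tfrac18,C],\qquad\mu_3:=\frac{\mathbb Eh^3(U_0)}b=\frac12\int K^3+O(b).$$

Define

$$A_t=v^{-1/2}\sum_{i=t-n}^{t-1}h(U_i),\qquad R_t=\cos A_t-\mathbb E\cos A_t.$$

Let $\psi=1$ on $[-1/2,1/2]$ and $\psi=-1$ elsewhere on $[-1,1]$. With probability $1-2\delta$, set $X_t=U_t$. Otherwise draw $X_t$ from the density $(1+R_t\psi/2)/2$. The innovation $\varepsilon_t$ consists of $U_t$ and the independent random numbers used for these choices. Then

$$f_1(x|\mathcal F_{t-1})=\tfrac12\{1+\delta R_t\psi(x)\}\le1,\qquad f(x)=\tfrac12,\qquad |x|\le1.$$

We have $\theta(k)=0$ for $k\ge n$. For $0\le k<n$,

$$\theta(k)\le C\delta\sqrt{b/v}=C\gamma/(n\sqrt b)\le n^{-\beta}.$$

So both $(X_t)$ and $(U_t)$ belong to $\mathcal C_\beta$.

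Let $S_t=v^{-1/2}\sum_{i=1}^th(X_i)$, and define $S_t'$ in the same way from the $U_i$. Up to a common constant factor, $S_n$ and $S_n'$ are the statistics $W_n$ of the two processes. The variable $h(X_t)-h(U_t)$ has conditional mean $\delta bR_t/2$ and second moment at most $C\delta b$. Hence $\|S_t-S_t'\|\le C\sqrt\gamma$ for $t\le n$.

Let $\varphi(u)=\mathbb Ee^{iuh(U_0)/\sqrt v}$. For $|u|\le3$ and large $v$, Taylor expansion gives

$$n\log\varphi(u)=-\frac{s^2u^2}2-\frac{i\mu_3u^3}{6\sqrt v}+O(v^{-1}). \tag{20}$$

Since $\int\psi=0$ and $\int h\psi=b$, it also gives

$$\mathbb E[e^{iuh(X_t)/\sqrt v}\mid\mathcal F_{t-1}]=\varphi(u)+\frac{\gamma R_t}{2n}\{iu+O(v^{-1/2})\},$$

where the factor in braces is nonrandom and does not depend on $t$. Telescoping,

$$\mathbb Ee^{iuS_n}-\mathbb Ee^{iuS_n'}=\frac\gamma{2n}\{iu+O(v^{-1/2})\}\sum_{t=1}^n\varphi(u)^{n-t}\,\mathbb E(R_te^{iuS_{t-1}}). \tag{21}$$

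Replacing $S_{t-1}$ by $S'_{t-1}$ changes each summand by $O(\sqrt\gamma)$. By independence,

$$\mathbb E(\cos A_t\,e^{iuS'_{t-1}})=\tfrac12\sum_\pm\varphi(u\pm1)^{t-1}\varphi(\pm1)^{n-t+1}.$$

By (20), for $1\le u\le2$ the $t$th summand in (21) therefore equals

$$e^{-s^2(1+u^2)/2}\Big\{\cosh\frac{s^2u(t-1)}n-1\Big\}+O(v^{-1/2}+\sqrt\gamma).$$

If $C_0$ is large and $\gamma_0$ is small, the imaginary part of (21) is thus at least $c\gamma$ on $[1,2]$.

Take a smooth probability density $\kappa$ supported in $[1,2]$, and let $H(x)=\int\kappa(u)\sin(ux)\,du$. This function is odd and has bounded variation. We have shown that

$$\mathbb EH(S_n)-\mathbb EH(S_n')\ge c\gamma.$$

Since $S_n$ is a function of $N_n^B$, we obtain $d_{TV}(N_n^B,\tilde N_n^B)\ge c\gamma$. Pinsker's inequality completes the proof of (ii).

The function $H$ has mean zero under every symmetric law. Hence one of $S_n$ and $S_n'$ is at Kolmogorov distance at least $c\gamma$ from all such laws. This proves (i) when $b$ exceeds a small constant $b_0(K)$. For $b\le b_0$ we have $|\mu_3|\ge c$, and (20) gives in addition $|\mathbb EH(S_n')|\ge c/\sqrt v$. This completes the proof of (i).

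*Lower bound in (iii).* Let $\varepsilon_t=(U_t,s_t,\kappa_t)$ have independent components: $U_t$ is uniform on $[0,1]$, $s_t$ is a symmetric random sign, and $\kappa_t$ is Bernoulli with mean $b/(9n)$. Put $e_t=\max_{t-2n\le i<t}\kappa_i$, and call $t$ a *visit* if $U_t\le b$. Let $L_t$ be the sign of the observation at the last visit up to time $t$. Define

$$X_t=\begin{cases}-L_{t-1}U_t,&\text{if }U_t\le b\text{ and }e_t=1,\\ s_tU_t,&\text{otherwise.}\end{cases}$$

Visits with $e_t=0$ occur arbitrarily far in the past, so this defines a process of the form (1). By sign symmetry, its marginal law is uniform on $[-1,1]$. On that interval,

$$f_1(x|\mathcal F_k)=\tfrac12\{1-e_{k+1}L_k\operatorname{sign}(x)\mathbf 1_B(x)\}\le1.$$

Conditioning first on all the $\kappa_i$, we find $\mathbb E(e_{k+1}L_k|\mathcal F_0)=L_0a_k$, where

$$a_k=\mathbb E\Big[e_{k+1}\prod_{t=1}^k(1-b-be_t)\ \Big|\ \kappa_i,\ i\le0\Big]\in[0,(1-b)^k].$$

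With stars denoting coupled versions,

$$\|a_k\|\le(1-b)^k\sqrt{2b/9},\qquad\|a_k-a_k^*\|\le(1-b)^k\sqrt{2b/(9n)}.$$

Moreover $L_0=L_0^*$ unless $\min(U_0,U_0^*)\le b$. This event has probability at most $2b$ and is independent of $a_k$. Since $nb\ge1$,

$$\theta(k)\le\tfrac12\{2\sqrt{2b}\,\|a_k\|+\|a_k-a_k^*\|\}\le b(1-b)^k.$$

The process thus belongs to $\mathcal C_1$.

With probability at least $b/10$, some $\kappa_i$ with $-n\le i<0$ equals one. In that case the visits in $\{1,\ldots,n\}$ have alternating signs. So the event that the numbers of positive and negative points in $B$ differ by at most one has probability $P\ge b/10$.

For the iid sample, the same event has conditional probability at most $C(1+M)^{-1/2}$ given the binomial number $M$ of points in $B$. Its probability is therefore $Q\le C(nb)^{-1/2}$. When $b\ge n^{-1/4}$ we have $P/Q\ge cn^{1/8}$. As $n\ge2C_0$ is large,

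$$D(N_n^B\|\tilde N_n^B)\ge P\log(P/Q)-P\ge cb\log n.\qquad\square$$
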